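# Where the Graph Pencil Breaks: Sharp Limits on the Number of Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph pencil method turns the star and bistar densities of a graph into a stochastic block model with $K$ blocks. We determine how large $K$ can be when these densities are counted in a graph with $N$ nodes. The answer depends on the Markov constant of the degree distribution, which is the norm of differentiation on polynomials of degree below $K$. For block models with evenly spaced degrees, the method stops returning a block model at $K=\frac12\log_2N+\frac14\log_2\log_2N+O(1)$. For graphons whose degrees fill an interval, it is consistent up to a sharp threshold $K\sim\kappa_*N^{1/4}$, and we identify $\kappa_*$. Both failures are caused by the use of unbiased counts. With ordinary homomorphism counts and surplus blocks, the method consistently estimates models with $o(\sqrt N)$ evenly spaced blocks.

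## 1 Introduction

Subgraph densities are the moments of an exchangeable random graph, and finitely many of them identify a stochastic block model (SBM). When the blocks have distinct degrees, stars and bistars suffice, as the identifiability proof of Celisse, Daudin and Pierre shows [2]. The graph pencil method of Gunderson, Bravo-Hermsdorff and Orbanz [1] makes an algorithm of this. It counts these subgraphs without bias, arranges the counts in matrices, and solves an eigenvalue problem.

That work, like the block model estimator of Bickel, Chen and Levina [3], keeps the number of blocks fixed. Larger networks call for more blocks, and the pencil accepts any $K$ and any graph. How many blocks can it actually deliver?

There are reasons to expect few. Positive definite Hankel matrices are exponentially ill-conditioned [4], and in classical mixture models the estimated moments need not be the moments of any distribution [5, 6]. On the other hand, Gaussian quadrature can be well-conditioned when it is computed in a suitable polynomial basis [7]. These facts do not locate the breakdown for graphs, and we know of no earlier analysis of the pencil with growing $K$.

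This paper locates it. The cause is particular to graphs: all stars draw their leaves from the same $N$ nodes. Part of the fluctuation of a degree is therefore shared by all similar nodes, and does not spread their degrees apart. Unbiased counting subtracts this variance anyway, so each block appears to have a *negative* variance of order $1/N$. The pencil fails once a polynomial of degree below $K$ is steep enough to detect it.

Our argument has three steps. The first (section 3) is a stability bound for every graphon. The second (section 4) finds the sharp threshold for block models. The third (section 5) finds it for a continuum of degrees, where the pencil is misspecified and yet delivers exponentially more blocks. Section 6 then shows how to avoid the failure.

## 2 Notation and Definitions

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. To sample a graph, draw $x_1,\dots,x_N$ independently and uniformly, then draw independent edges $A_{il}$ with probabilities $W(x_i,x_l)$. We write $n=N-1$, $X_i=\sum_lA_{il}$, $d(x)=\int W(x,y)\,dy$ and $s_i=d(x_i)$. The law $\rho$ of $s_i$ is the *degree distribution*.

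Let $\mathcal P_K$ be the real polynomials of degree less than $K$, and let $\|\cdot\|$ be the norm of $L^2(\rho)$ or $L^2(\rho\otimes\rho)$. Until section 6, we take $2\le K\le N/2$ and assume that $\rho$ has at least $K$ support points. Let $\boldsymbol\phi=(\phi_1,\dots,\phi_K)^\top$ be an orthonormal basis of $\mathcal P_K$, and set

$$M=\max_{0\ne q\in\mathcal P_K}\frac{\|q'\|}{\|q\|}\ge1,\qquad \Lambda=\max_{s\in\operatorname{supp}\rho}|\boldsymbol\phi(s)|^2 .$$

We call $M$ the *Markov constant*.

We record subgraph counts as linear functionals. Let $\hat S(s^r)$ be the injective homomorphism density of the star with $r$ edges. Let $\hat U(s^\alpha t^\beta)$ be that of the bistar with $\alpha$ and $\beta$ leaves at the two ends of its central edge. These are the estimators of [1], and their expectations are

$$S(P)=\int P\,d\rho,\qquad U(g)=\iint W(x,y)\,g(d(x),d(y))\,dx\,dy .$$

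The first step of the pencil forms $\mathbf C=(\hat S(s^{j+k}))$ and $\mathbf C'=(\hat S(s^{j+k+1}))$ for $0\le j,k<K$. The estimated degrees $\hat d_k$ are the eigenvalues of $\mathbf C'\mathbf C^{-1}$, and the block sizes $\hat\pi_k$ are chosen to match the first $K$ moments. We call the pencil **valid at order $K$** if this gives $K$ distinct real degrees and positive sizes. By the classical theory of Prony's method and Gaussian quadrature [5, 8],

$$\text{the pencil is valid}\iff \hat S(q^2)>0\ \text{ for all }0\neq q\in\mathcal P_K. \tag{1}$$

In that case $\hat\rho=\sum_k\hat\pi_k\delta_{\hat d_k}$ agrees with $\hat S$ on $\mathcal P_{2K}$. Validity at one order implies validity at all smaller orders.

For the second step we use the linear form given in [2]. The matrix $\hat{\mathbf B}$ is the unique solution of

$$\sum_{k,l}\hat\pi_k\hat\pi_l\hat B_{kl}\,g(\hat d_k,\hat d_l)=\hat U(g)\qquad\text{for all }g\in\mathcal P_K\otimes\mathcal P_K. \tag{2}$$

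On the exact densities of a degree-separated $K$-block SBM, this agrees with the second eigenvalue problem of [1]. Our statements about $\hat{\mathbf B}$ refer to (2). Our validity thresholds involve only the first step, so they apply to either version.

The distance $\delta_1$ between two kernels is the infimum of their $L^1$ distance over all couplings of their latent spaces. "With high probability" (w.h.p.) means with probability tending to one. Error terms involving a polynomial $q$ or $g$ are uniform in that polynomial.

## 3 From Observed Densities to Stable Matrices

The output of the pencil does not depend on the basis of $\mathcal P_K$. As in [7], we may therefore analyze it in the basis $\boldsymbol\phi$, even though the algorithm does not know that basis.

### 3.1 Centering the Counts

For $\mathbf y\in\mathbb R^n$, let $m_j(\mathbf y)$ be the average of all products of $j$ distinct entries. Then $\hat S(s^r)=\frac1N\sum_im_r((A_{il})_{l\ne i})$. Choose any centers $c_i\in[0,1]$ and put $H_j(i)=m_j((A_{il}-c_i)_{l\ne i})$. The binomial theorem gives

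$$\hat S(P)=\frac1N\sum_i\sum_{j\ge0}\frac{H_j(i)}{j!}\,P^{(j)}(c_i). \tag{3}$$

Unless stated otherwise, $c_i=s_i$. Given $x_i$, the variables $A_{il}$ are i.i.d. with mean $s_i$. Products over different sets of leaves are then orthogonal, so $\mathbb E[H_j(i)^2\mid x_i]\le\binom nj^{-1}$.

We also need a pointwise bound, of a kind studied in [9]. Let $\mathbf y\in[-1,1]^n$ and $\xi=n^{-1/2}\sum_ly_l$. Apply Cauchy's estimate on $|z|=R$ to $\prod_l(1+zy_l/\sqrt n)$. Since $|1+u|\le e^{\operatorname{Re}u+|u|^2/2}$ and $j!\binom nj\ge(n/e)^j$, we get

$$\frac{|m_j(\mathbf y)|}{j!}\le e^{R|\xi|+R^2/2}\Big(\frac e{R\sqrt n}\Big)^j. \tag{4}$$

By Hoeffding's inequality, w.h.p. $|X_i/n-s_i|\le\sqrt{\log N/n}$ for all $i$. On this event, take $R=(\log N)^{-1/2}$. For any centers with $|c_i-s_i|\le\sqrt{\log N/n}$,

$$|H_j(i)|/j!\le C\eta^j\quad\text{for all }i,j,\qquad \eta=e\sqrt{\log N/n}. \tag{5}$$

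The sampling of the $s_i$ is controlled by $\Lambda$, as in least squares approximation [10]. Since $\int|\boldsymbol\phi|^4d\rho\le K\Lambda$, every bounded function $\chi$ satisfies

$$\mathbb E\Big\|\frac1N\sum_i\chi(s_i)\boldsymbol\phi(s_i)\boldsymbol\phi(s_i)^\top-\int\chi\,\boldsymbol\phi\boldsymbol\phi^\top d\rho\Big\|_F^2\le\|\chi\|_\infty^2\frac{K\Lambda}N. \tag{6}$$

Suppose that $K\Lambda=o(N)$. Then (6), Leibniz's rule and Cauchy–Schwarz show that w.h.p., for all $q\in\mathcal P_K$ and $j\ge0$,

$$\frac1N\sum_i\big|(q^2)^{(j)}(s_i)\big|\le2(2M)^j\|q\|^2. \tag{7}$$

### 3.2 Measuring with Markov

**Theorem 1 (Stability).** *Let $W$ and $K$ depend arbitrarily on $N$, and suppose that*

$$\varepsilon_N=M\sqrt{\log N/N}+\sqrt{K\Lambda/N}\longrightarrow0.$$

*Then the matrices $\hat S(\phi_k\phi_l)$, $\hat S(s\phi_k\phi_l)$ and $\hat U(\phi_k\otimes\phi_l)$ are within $O_P(\varepsilon_N)$ of their expectations in operator norm. In particular, the pencil is valid w.h.p.*

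*Proof.* Apply (3) to $P=q^2$ and $P=sq^2$, with $\|q\|=1$. By (6), the term $j=0$ is within $O_P(\sqrt{K\Lambda/N})$ of $S(P)$. By (5) and (7), the other terms total at most $C\sum_{j\ge1}(1+j)(2\eta M)^j=O(\eta M)$. This proves the first two bounds, and validity follows from (1).

For bistars, the same expansion gives $\hat U=\sum_{\alpha,\beta}T_{\alpha\beta}/(\alpha!\beta!)$, where

$$T_{\alpha\beta}(g)=\frac1{Nn}\sum_{i\ne i'}A_{ii'}\,H_{\alpha\beta}(i,i')\,\partial_1^\alpha\partial_2^\beta g(s_i,s_{i'}).$$

Here $H_{\alpha\beta}(i,i')$ averages the products of $\alpha$ factors $A_{il}-s_i$ and $\beta$ factors $A_{i'l}-s_{i'}$, over distinct leaves outside $\{i,i'\}$. Products over different leaf sets are again orthogonal, so

$$\mathbb E\big[H_{\alpha\beta}(i,i')^2\mid x_i,x_{i'}\big]\le\tbinom{N-2}{\alpha+\beta}^{-1}. \tag{8}$$

Let $Y_{\alpha\beta}$ be the root mean square of $H_{\alpha\beta}(i,i')$ over all pairs. Cauchy–Schwarz, together with the case $j=0$ of (7) in each variable, gives $|T_{\alpha\beta}(g)|\le CM^{\alpha+\beta}Y_{\alpha\beta}\|g\|$. By (8),

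$$\mathbb E\sum_{\alpha+\beta=j}\frac{M^jY_{\alpha\beta}}{\alpha!\beta!}\le\frac{(CM/\sqrt N)^j}{\sqrt{j!}}. \tag{9}$$

The terms with $j\ge1$ therefore contribute $O_P(M/\sqrt N)\|g\|$.

In $T_{00}$, only pairs that share a node are correlated. Bessel's inequality gives $\sum_l\big(\int W(x,y)\phi_l(d(y))\,dy\big)^2\le1$, and hence

$$\sum_{k,l}\operatorname{Var}T_{00}(\phi_k\otimes\phi_l)\le C\big(K/N+K^2/N^2\big). \tag{10}$$

Since $\mathbb ET_{00}=U$, the third bound follows. ∎

## 4 From a Block Model to a Logarithmic Limit

### 4.1 Noticing the Negative Variance

Consider a $K$-block model $\mathrm{SBM}(\boldsymbol\pi,\mathbf B)$ with degrees $d_1<\dots<d_K$ and smallest gap $\gamma$. The variance of row $k$ of $\mathbf B$ is $v_k=\sum_l\pi_lB_{kl}^2-d_k^2$.

A normalized degree in block $k$ has variance $d_k(1-d_k)/n$, and unbiased counting removes this amount. Within one graph, however, the degrees in block $k$ have an empirical variance of only about $(d_k(1-d_k)-v_k)/n$. The difference $-v_k/n$ suggests weighting the Markov constant by $v_k$:

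$$\Gamma=\max_{0\ne q\in\mathcal P_K}\frac{\sum_k\pi_kv_k\,q'(d_k)^2}{\sum_k\pi_k\,q(d_k)^2}.$$

If $\ell_1,\dots,\ell_K$ are the Lagrange polynomials of the degrees, then

$$\Gamma=\|\mathbf E\|_{\rm op}^2,\qquad E_{kl}=\sqrt{\pi_kv_k/\pi_l}\;\ell_l'(d_k). \tag{11}$$

**Theorem 2 (Threshold for block models).** *Consider a sequence of $K$-block models with $1/\gamma=N^{o(1)}$, $\max_k1/\pi_k=N^{o(1)}$ and $\min_kv_k\ge c>0$. Run the pencil at order $K$.*

1. *If $\limsup\Gamma/N<1$, it is valid w.h.p.*
2. *If $\liminf\Gamma/N>1$, it is invalid w.h.p.*
3. *If $\Gamma\le N^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$, then w.h.p. it recovers all entries of $\mathbf d$, $\boldsymbol\pi$ and $\mathbf B$ to within $N^{-\epsilon/2+o(1)}$.*

*Proof.* Note that $K=N^{o(1)}$. Let $\bar\pi_k$ be the fraction of nodes in block $k$, and let $\bar d_k$ be the mean of $X_i/n$ over that block. With high probability,

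$$|\bar\pi_k/\pi_k-1|\le N^{-1/2+o(1)},\qquad|\bar d_k-d_k|\le\sqrt{\log N/n}\qquad\text{for all }k.$$

Define $\|\cdot\|_\circ$, $\bar M$, $\bar\Gamma$ and $\bar\ell_k$ using $(\bar{\boldsymbol\pi},\bar{\mathbf d})$ in place of $(\boldsymbol\pi,\mathbf d)$, with the same $v_k$. Each off-diagonal entry of (11) is a product of $O(K)$ factors, so it changes by a relative amount at most $N^{-1/2+o(1)}$. The diagonal entries are at most $N^{o(1)}$. Therefore

$$\bar\Gamma/N=(1+o(1))\,\Gamma/N+o(1),\qquad c\bar M^2\le\bar\Gamma\le\bar M^2. \tag{12}$$

*The first two moments.* Use (3) with $c_i=\bar d_k$ in block $k$, and let $\bar H_{j,k}$ be the block average of $H_j(i)$. Then $\bar H_{1,k}=0$, and

$$H_2(i)=\frac{(X_i-n\bar d_k)^2-\sum_{l\ne i}(A_{il}-\bar d_k)^2}{n(n-1)}.$$

The sum in the numerator is $n(d_k(1-d_k)+o(1))$, uniformly in $i$.

Condition on the labels. The $X_i$ in block $k$ have a common mean and variance $n(d_k(1-d_k)-v_k+o(1))$. After centering and dividing by $\sqrt n$, they have bounded fourth moments. Any two share only one edge, so their covariance and that of their squares are $O(n^{-1/2})$. Chebyshev's inequality and a union bound over the blocks give, w.h.p. and uniformly in $k$,

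$$\bar H_{2,k}=-(v_k+o(1))/N. \tag{13}$$

*Higher derivatives.* For $l\ne k$ we have

$$\bar\ell_l(\bar d_k+h)=\bar\ell_l'(\bar d_k)\,h\prod_{r\ne k,l}\Big(1+\frac h{\bar d_k-\bar d_r}\Big),\qquad\bar\ell_k(\bar d_k+h)=\prod_{r\ne k}\Big(1+\frac h{\bar d_k-\bar d_r}\Big).$$

Hence $|\bar\ell_l^{(j)}(\bar d_k)|\le j(2K/\gamma)^{j-1}|\bar\ell_l'(\bar d_k)|$ and $|\bar\ell_k^{(j)}(\bar d_k)|\le(2K/\gamma)^j$. Write the $j$th derivative as a matrix in the orthonormal basis $\bar\ell_l/\sqrt{\bar\pi_l}$, and bound its norm by $K$ times its largest entry. This yields

$$\|q^{(j)}\|_\circ\le\bar MR^j\|q\|_\circ,\qquad R=4K^2/\gamma=N^{o(1)}.$$

*The quadratic form.* Take $P=q^2$ in (3), with $\|q\|_\circ=1$. The term $j=2$ is $\sum_k\bar\pi_k\bar H_{2,k}(q'^2+qq'')(\bar d_k)$, and its $qq''$ part is $O(\bar MR^2/N)$. By (5), the terms $j\ge3$ total at most $C\bar M^2\sum_{j\ge3}(2\eta R)^j=o(\bar M^2/N)$. With (13), this gives

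$$\min_{\|q\|_\circ=1}\hat S(q^2)=1-\bar\Gamma/N+o(1+\bar M^2/N).$$

Claims 1 and 2 now follow from (1) and (12).

*Recovery.* We have $M^2\le\Gamma/c$ and $\Lambda=\max_k1/\pi_k$, so Theorem 1 applies with $\varepsilon_N\le N^{-\epsilon/2+o(1)}$. In the basis $\phi_k=\ell_k/\sqrt{\pi_k}$, its three expected matrices are $\mathbf I$, $\operatorname{diag}(\mathbf d)$ and $(\sqrt{\pi_k\pi_l}B_{kl})$.

The generalized eigenvectors of the observed pencil are $\hat\phi_k=\hat\ell_k/\sqrt{\hat\pi_k}$, where $\hat\ell_k$ are the Lagrange polynomials of the $\hat d_k$. They satisfy

$$\hat S(\hat\phi_k^2)=1,\qquad\hat S(\hat\phi_k)=\sqrt{\hat\pi_k},\qquad\hat U(\hat\phi_k\otimes\hat\phi_l)=\sqrt{\hat\pi_k\hat\pi_l}\,\hat B_{kl}.$$

The Weyl and Davis–Kahan inequalities give $\max_k|\hat d_k-d_k|=O_P(\varepsilon_N)$ and $\max_k\|\hat\phi_k-\phi_k\|=O_P(\varepsilon_N/\gamma)$, with signs fixed by $\hat S(\hat\phi_k)>0$. Substituting in the last display proves claim 3. ∎

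### 4.2 The Expense of Even Spacing

**Corollary 3 (Evenly spaced degrees).** *In Theorem 2, let the blocks have equal sizes and evenly spaced degrees, with $\Delta=d_K-d_1\ge c$. As $K\to\infty$,*

$$\Gamma\sim\frac{4(v_1+v_K)}{\Delta^2}\binom{2K-2}{K-1}.$$

*The transition from validity to invalidity therefore occurs at*

$$K=\tfrac12\log_2N+\tfrac14\log_2\log_2N+O(1),$$

*and all parameters are recovered when $K\le(\frac12-\epsilon)\log_2N$.*

*Proof.* Index the blocks by $0,\dots,m$, where $m=K-1$. For $k\ne l$,

$$E_{kl}=\frac{(-1)^{k-l}\sqrt{v_k}}{\Delta}\cdot\frac m{k-l}\cdot\frac{\binom ml}{\binom mk}.$$

The weights $\binom ml^2/\binom{2m}m$ concentrate exponentially at $l/m=1/2$. Up to a relative error $o(1)$ in norm, rows $k=0$ and $k=m$ are therefore $\pm2\sqrt{v_k}/\Delta$ times the same vector $((-1)^l\binom ml)_l$. This vector has squared norm $\binom{2m}m$.

Rows $1$ and $m-1$ are smaller by a factor $O(1/m)$. The remaining rows are negligible because $m^2\sum_{k=2}^{m-2}\binom mk^{-2}\to0$, and the diagonal entries are $O(m^2)$. This proves the formula, and the rest follows from $\Gamma\asymp4^K/\sqrt K$. ∎

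## 5 From a Continuum of Degrees to a Fourth-Root Law

We now fix a graphon that is not a block model, and make two assumptions:

- $\rho$ is supported on an interval $[a,b]$, where it has a continuous, positive density $p$.
- $W(x,y)=w(d(x),d(y))$ for a Lipschitz function $w$.

The second is a continuum version of degree separation. Put $v(s)=\int w(s,t)^2d\rho(t)-s^2$ and $v_*=\max\{v(a),v(b)\}$. Then $v_*>0$, since otherwise $w(a,b)$ would equal both $a$ and $b$.

### 5.1 A Critical Constant

Let $Z$ be a standard normal variable. Define the real symmetric kernel

$$\mathcal K(x,y)=\mathbb E\int_0^{\mathrm iZ}\psi(xh)\,\psi(yh)\,dh,\qquad\psi(z)=\sum_{\alpha\ge0}\frac{z^\alpha}{\alpha!^2},$$

and the universal constant

$$\theta_*=\sup\{\theta:\ I+\mathcal K\text{ is positive semidefinite on }L^2[0,\theta]\}.$$

The imaginary Gaussian represents the negative variance. The Bessel function $\psi$ comes from the usual scaling at a hard edge [11].

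**Theorem 4 (Threshold for graphons).** *The constant $\theta_*$ is positive and finite. Let $K_N$ be the largest order at which the pencil is valid. Then, in probability,*

$$\frac{K_N}{N^{1/4}}\longrightarrow\kappa_*=\frac{\sqrt{\theta_*(b-a)}}{v_*^{1/4}}.$$

*Moreover, if $K\to\infty$ and $\limsup K/N^{1/4}<\kappa_*$, then $\delta_1\big((\hat{\boldsymbol\pi},\hat{\mathbf B}),W\big)\to0$ in probability.*

**Remark 5 (Size of the thresholds).** Restricting $I+\mathcal K$ to quadratic polynomials gives $\theta_*\approx1.84$. This value is not certified, and no proof uses it. For $W(x,y)=(x+y)/2$ and $N=10^6$, the leading-order formula allows about 80 blocks. If the same graphon is first averaged over $K$ equal blocks, so that the model is correctly specified, the formula of Corollary 3 allows about 12.

The proof reduces $\hat S(q^2)$ to a deterministic quadratic form, which is analyzed in appendix A.

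**Lemma 6 (The endpoint form).** *We have $0<\theta_*<\infty$. For a continuous positive $\tilde p$ on $[-1,1]$ and $\theta_\pm\ge0$, let*

$$Q_K(q)=\int_{-1}^1q^2\tilde p+\sum_\pm\tilde p(\pm1)\,\mathbb E\int_0^{2\mathrm i\theta_\pm Z/K^2}q(\pm(1+h))^2\,dh .$$

*Let $\lambda_K$ be the minimum of $Q_K(q)/\int_{-1}^1q^2$ over nonzero $q\in\mathcal P_K$. If $\max\theta_\pm<\theta_*$, then $\liminf\lambda_K>0$. If $\max\theta_\pm>\theta_*$, then $\limsup\lambda_K<0$.*

We use three classical inequalities for $q\in\mathcal P_K$ on $[-1,1]$. The first is from [12], and the others follow by expanding in Legendre polynomials [8]:

$$\int q'^2\le CK^4\!\int q^2,\qquad\max q^2\le\frac{K^2}2\!\int q^2,\qquad\int(1-s^2)q'^2\le K^2\!\int q^2. \tag{14}$$

Since $p$ is bounded above and below, $M$ and $\Lambda$ are both $O(K^2)$.

### 5.2 Everything at the Endpoints

We first prove the threshold. Fix $\kappa>0$ and set $K=\lfloor\kappa N^{1/4}\rfloor$. Then $M,\Lambda=O(\sqrt N)$ and $K\Lambda=o(N)$. Let $q\in\mathcal P_K$ with $\|q\|=1$.

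*Step 1: the edge noise is negligible.* By multilinearity, the mean of $H_j(i)$ given all latent variables is

$$G_j(i)=m_j\big((w(s_i,s_l)-s_i)_{l\ne i}\big).$$

Given the latent variables, $H_j(i)$ and $H_j(i')$ are dependent only through $A_{ii'}$. The coefficient of $A_{ii'}$ in $H_j(i)$ is $j/n$ times $m_{j-1}$ of the other $n-1$ centered entries. Given $x_i$ and $x_{i'}$, the expected absolute value of their conditional covariance is thus at most $(j/n)^2\binom{n-1}{j-1}^{-1}=(j/n)\binom nj^{-1}$.

Let $\mathbf D_j=\frac1N\sum_i(H_j(i)-G_j(i))\boldsymbol\phi(s_i)\boldsymbol\phi(s_i)^\top$. Since $\mathbb E(\boldsymbol\phi(s_i)^\top\boldsymbol\phi(s_{i'}))^2=K$ for $i\ne i'$,

$$\mathbb E\|\mathbf D_j\|_F^2\le\frac{K(\Lambda+j)}n\binom nj^{-1}.$$

Replacing $H_j$ by $G_j$ in (3) changes $\hat S(q^2)$ by at most $\sum_j(2M)^j\|\mathbf D_j\|_F/j!$. The expectation of this sum is at most $\sqrt{K\Lambda/n}\,\sum_jC^j/\sqrt{j!}=o(1)$.

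*Step 2: the conditional means are moments of an imaginary Gaussian.* Let

$$\xi(s)=n^{-1/2}\sum_{l=1}^N\big(w(s,s_l)-s\big).$$

Its summands are centered and uniformly Lipschitz. Hence $\mathbb E\,\xi(a)^2$ and $\mathbb E\int\xi'^2$ are bounded, and $\xi$ is tight in $C[a,b]$. By the uniform law of large numbers, uniformly in $i$ and $|z|\le1$,

$$\prod_{l\ne i}\Big(1+\frac{z\,(w(s_i,s_l)-s_i)}{\sqrt n}\Big)=\exp\Big(z\xi(s_i)-\tfrac12z^2v(s_i)+o_P(1)\Big).$$

Comparing coefficients, for each fixed $j$ we obtain

$$n^{j/2}G_j(i)=h_j(s_i)+o_P(1),\qquad h_j(s)=\mathbb E_Z\big(\xi(s)+\mathrm i\sqrt{v(s)}\,Z\big)^j.$$

Each $h_j$ is tight in $C[a,b]$.

*Step 3: only the endpoints contribute.* We claim that for fixed $j\ge1$ and continuous $\chi$,

$$\frac{n^{-j/2}}N\sum_i\chi(s_i)\,(q^2)^{(j)}(s_i)=n^{-j/2}\Big[\chi\,p\,(q^2)^{(j-1)}\Big]_a^b+o_P(1). \tag{15}$$

By (6), the left side is $n^{-j/2}\int\chi p\,(q^2)^{(j)}+o_P(1)$. If $\chi p$ is continuously differentiable, integration by parts gives the boundary term, with a remainder $O(n^{-j/2}M^{j-1})=o(1)$.

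In general, the left side is $O(\|\chi\|_\infty)$ by (7). So is the boundary term, because $|(q^2)^{(j-1)}|\le\Lambda(2M)^{j-1}$ on $[a,b]$. By approximation and finite nets, (15) therefore holds uniformly over compact subsets of $C[a,b]$. In particular, it holds for the random function $\chi=h_j$.

To sum over $j$, use (4) with a constant $R\ge4eM/\sqrt n$. With (7), this bounds the total of the terms $j>J$ in the $G_j$ series by $O_P(1)2^{-J}$. The series of boundary terms is dominated by $\sum_j\mathbb E_Z\big(C(\|\xi\|_\infty+|Z|)\big)^j/j!$. Writing $\zeta(s)=(\xi(s)+\mathrm i\sqrt{v(s)}Z)/\sqrt n$ and summing the Taylor series, we conclude that

$$\hat S(q^2)=\int_a^bq^2p+p(b)\,\mathbb E_Z\!\int_b^{b+\zeta(b)}\!q^2+p(a)\,\mathbb E_Z\!\int_{a+\zeta(a)}^a\!q^2+o_P(1). \tag{16}$$

*Step 4: the real shifts can be removed.* Put $a'=a+\xi(a)/\sqrt n$ and $b'=b+\xi(b)/\sqrt n$, and extend $p$ by constants outside $[a,b]$. Split the last two integrals in (16) at $b'$ and $a'$. By continuity of $p$, their real segments combine with the first integral to give $\int_{a'}^{b'}q^2p+o_P(1)$.

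The endpoints have moved by $O_P(K^{-2})$. By Taylor's formula and (14), the $L^2$ norms on $[a,b]$ and $[a',b']$ are equivalent on $\mathcal P_K$, up to factors $O_P(1)$.

Let $\tilde q$ be $q$ transported affinely from $[a',b']$ to $[-1,1]$, and let $\tilde p$ be $p$ transported from $[a,b]$. The endpoint terms of $Q_K$ are continuous in $\theta_\pm$, uniformly in $K$, by (19) below. Thus (16) becomes

$$\hat S(q^2)=\frac{b'-a'}2\Big(Q_K(\tilde q)+o_P(1)\!\int_{-1}^1\!\tilde q^2\Big),\qquad\theta_-=\frac{\kappa^2\sqrt{v(a)}}{b-a},\quad\theta_+=\frac{\kappa^2\sqrt{v(b)}}{b-a}.$$

By Lemma 6 and (1), the pencil is valid w.h.p. if $\kappa<\kappa_*$, and invalid w.h.p. if $\kappa>\kappa_*$. Validity is monotone in the order, so $K_N/N^{1/4}\to\kappa_*$. For $\kappa<\kappa_*$ we have also shown that

$$\|q\|^2\le O_P(1)\,\hat S(q^2)\qquad\text{for all }q\in\mathcal P_K. \tag{17}$$

### 5.3 Convergence of the Connections

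Keep $K=\lfloor\kappa N^{1/4}\rfloor$ with $\kappa<\kappa_*$. We first show that

$$\hat U(g)=U(g)+o_P(1)\|g\|\ \text{ on }\mathcal P_K\otimes\mathcal P_K,\qquad\hat S(P)=S(P)+o_P(1)\|P\|\ \text{ on }\mathcal P_{2K}. \tag{18}$$

By (9) and (10), the first bound follows if each fixed $T_{\alpha\beta}$ other than $T_{00}$ has norm $o_P(1)$. By symmetry, assume $\alpha\ge1$. Split its sum according to whether $s_i$ lies within $\epsilon$ of $\{a,b\}$.

The part near the endpoints is $O_P(\sqrt\epsilon)\|g\|$, by Cauchy–Schwarz and (8). For the other part, (6) and the last inequality of (14) give

$$\frac1N\sum_{i:\,a+\epsilon\le s_i\le b-\epsilon}q'(s_i)^2\le\big(CK^2/\epsilon+o_P(M^2)\big)\|q\|^2=o_P(N)\|q\|^2.$$

Apply this to $q=\partial_1^{\alpha-1}\partial_2^\beta g(\cdot,s_{i'})$ and average over $i'$. Cauchy–Schwarz and (8) then bound this part by $o_P(1)\|g\|$. Letting $\epsilon\to0$ proves the first bound in (18). The second is the same argument with one root, applied to (3).

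Estimates (17) and (18) pass to smaller orders. So now let $K\to\infty$ with $K\le\kappa N^{1/4}$. Fix a polynomial $f$ with $|w-f|\le\epsilon$ on $[a,b]^2$. For large $K$ and $g\in\mathcal P_K\otimes\mathcal P_K$, equation (2) and the exactness of $\hat\rho$ give

$$\langle\hat{\mathbf B}-f,\,g\rangle_{\hat\rho\otimes\hat\rho}=\hat U(g)-(\hat S\otimes\hat S)(fg)=\langle w-f,\,g\rangle_{\rho\otimes\rho}+o_P(1)\|g\|.$$

For the second equality, apply (18) to each of the finitely many monomials of $f$.

By (17), $\|g\|\le O_P(1)\|g\|_{L^2(\hat\rho\otimes\hat\rho)}$. Every function on the grid $\{(\hat d_k,\hat d_l)\}$ is the restriction of some $g$. Hence

$$\|\hat{\mathbf B}-f\|_{L^2(\hat\rho\otimes\hat\rho)}\le O_P(1)\,(\epsilon+o_P(1)),$$

where the first factor does not depend on $\epsilon$.

Finally, every fixed moment of $\hat\rho$ converges in probability to that of $\rho$. So $\hat\rho\to\rho$ in each Wasserstein distance of finite order. The $\delta_1$ distance between the kernel $f$ on $\hat\rho$ and the kernel $f$ on $\rho$ therefore tends to zero. Letting $\epsilon\to0$ completes the proof of Theorem 4. ∎

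## 6 Mending the Method

Both thresholds come from removing too much variance. The simplest remedy is to remove none, by using ordinary homomorphism densities. With $t_i=X_i/N$, these give

$$\hat S(P)=\frac1N\sum_iP(t_i),\qquad\hat U(g)=\frac1{N^2}\sum_{i,l}A_{il}\,g(t_i,t_l).$$

Now $\hat S$ is integration against the empirical degree distribution $\rho_N$. The pencil is valid at every order up to the number of distinct degrees. If $K$ exceeds that number, we run it at that number instead.

**Proposition 7 (Biased counts).** *Let $W(x,y)=w(d(x),d(y))$, where $w:[0,1]^2\to[0,1]$ is $L$-Lipschitz. With ordinary homomorphism densities, for all $N$ and $K$,*

$$\mathbb E\,\delta_1\big((\hat{\boldsymbol\pi},\hat{\mathbf B}),W\big)\le C\Big(\frac LK+\frac L{\sqrt N}+\sqrt{\frac KN}\Big),$$

*where $C$ is an absolute constant.*

*Proof.* The measure $\hat\rho$ is supported in $[0,1]$ and agrees with $\rho_N$ on $\mathcal P_{2K}$. (If the order was lowered, then $\hat\rho=\rho_N$.) By Jackson's theorem, there is $f\in\mathcal P_K\otimes\mathcal P_K$ with $|w-f|\le CL/K$. For each $g$ allowed in (2),

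$$\langle\hat{\mathbf B}-f,\,g\rangle_{\hat\rho\otimes\hat\rho}=\frac1{N^2}\sum_{i,l}\big(A_{il}-f(t_i,t_l)\big)\,g(t_i,t_l).$$

The matrix $(g(t_i,t_l))$ has rank at most $K$ and Frobenius norm $N\|g\|_{L^2(\hat\rho\otimes\hat\rho)}$. The matrix $(A_{il}-w(s_i,s_l))$ has expected operator norm $O(\sqrt N)$ [13]. Also $\mathbb E(t_i-s_i)^2=O(1/N)$. Together these give

$$\mathbb E\|\hat{\mathbf B}-w\|_{L^2(\hat\rho\otimes\hat\rho)}\le C\big(\sqrt{K/N}+L/\sqrt N+L/K\big).$$

Replacing $\hat\rho$ by $\rho$ costs at most $2L$ times their Wasserstein-1 distance. The distance from $\hat\rho$ to $\rho_N$ is $O(1/K)$, by moment matching and Jackson's theorem (compare [14]). The expected distance from $\rho_N$ to $\rho$ is $O(N^{-1/2})$. ∎

**Remark 8 (Surplus blocks).** A block model with degree gap $\gamma$ has this form with $L=O(1/\gamma)$. At order $K=\lceil\sqrt N\,\rceil$, the mended pencil is therefore consistent in $\delta_1$ whenever $\gamma\sqrt N\to\infty$. This covers $o(\sqrt N)$ evenly spaced blocks. Up to a logarithm, it is the range in which the nodes can be clustered by their degrees [15].

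## 7 Discussion

The conditioning of the Hankel matrix does not decide how many blocks the graph pencil can deliver. That matrix is exponentially ill-conditioned in both Corollary 3 and Theorem 4, yet one threshold is logarithmic and the other is polynomial. In both, the method breaks when the Markov constant reaches order $\sqrt N$. These statements assume exact arithmetic, so an implementation with many blocks needs extended precision or an orthogonal basis.

Theorem 1 holds for all graphons, but we have proved converses only for two families. We do not know the thresholds for degree densities that vanish at an endpoint, or for sparse graphs. It would also be useful to know whether the two-hop subgraphs of [1] can estimate $v$ accurately enough to cancel the negative variance without adding surplus blocks.

## A The Endpoint Form

This appendix proves Lemma 6.

### A.1 Locating the Loss of Positivity

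The kernel $\mathcal K$ is entire in both variables. On $L^2[0,\theta]$ it defines a compact operator whose norm tends to zero with $\theta$, so $\theta_*>0$.

To see that $\theta_*<\infty$, let $f_r(x)=r^{-1}e^{-x/r}$. Then $\int_0^\infty f_r(x)\psi(xh)\,dx=e^{rh}$. On $[0,\infty)$, with all integrals absolutely convergent,

$$\langle f_r,(I+\mathcal K)f_{r'}\rangle=\frac1{r+r'}+\mathbb E\int_0^{\mathrm iZ}e^{(r+r')h}\,dh=\frac{e^{-(r+r')^2/2}}{r+r'}.$$

For $r,r'\in\{1,2\}$, this matrix has determinant $e^{-10}/8-e^{-9}/9<0$. The determinant remains negative when $f_1$ and $f_2$ are truncated to a long enough interval.

For $\theta>\theta_*$, the operator $I+\mathcal K$ on $L^2[0,\theta]$ has a negative eigenvalue by definition. For $\theta<\theta_*$, it is bounded below by a positive constant. Otherwise, compactness gives a null vector $f\ne0$. Extend $f$ by zero to $[0,\theta']$, where $\theta<\theta'<\theta_*$. Positive semidefiniteness forces $f+\mathcal Kf=0$ on $[0,\theta']$. The entire function $\mathcal Kf$ then vanishes on $(\theta,\theta')$, so it vanishes identically and $f=0$, a contradiction.

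### A.2 The Legendre Limit

Suppose first that $\tilde p\equiv1$. On $\mathcal P_K\subset L^2[-1,1]$, define the functionals

$$J_\alpha^\pm(q)=\frac{\sqrt2\,(\pm2)^\alpha\,q^{(\alpha)}(\pm1)}{\alpha!\,K^{2\alpha+1}}.$$

Taylor expansion at the endpoints gives

$$Q_K(q)=\int q^2+\sum_\pm\sum_{\alpha,\beta\ge0}c_{\alpha\beta}(\theta_\pm)\,J_\alpha^\pm(q)J_\beta^\pm(q),\qquad c_{\alpha\beta}(\theta)=\frac{\mathbb E(\mathrm i\theta Z)^{\alpha+\beta+1}}{\alpha+\beta+1}. \tag{19}$$

The orthonormal Legendre polynomials are $\sqrt{k+1/2}\,P_k$, where

$$P_k^{(\alpha)}(1)=\frac1{2^\alpha\alpha!}\prod_{r=0}^{\alpha-1}\big(k(k+1)-r(r+1)\big),\qquad P_k(-s)=(-1)^kP_k(s).$$

Summing over $k<K$, we obtain

$$\|J_\alpha^\pm\|\le\frac1{\alpha!^2},\qquad\langle J_\alpha^\pm,J_\beta^\pm\rangle\to\frac1{(\alpha+\beta+1)\,\alpha!^2\beta!^2},\qquad\langle J_\alpha^+,J_\beta^-\rangle\to0 .$$

The middle limit is a Riemann sum. The last inner product is an alternating sum whose terms have nondecreasing size and are all $O(1/K)$.

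The norm bound shows that (19) converges uniformly in $K$, and locally uniformly in $\theta_\pm$. The limiting inner products are those of the functions $u_\alpha(x)=x^\alpha/\alpha!^2$ in two orthogonal copies of $L^2[0,1]$. After truncating (19) at a fixed order, the nonzero eigenvalues of the endpoint terms depend continuously on the Gram matrix of the functionals. Removing the truncation gives

$$\min\{\lambda_K,1\}\longrightarrow\min_\pm\ \inf\operatorname{spec}\Big(I+\sum_{\alpha,\beta}c_{\alpha\beta}(\theta_\pm)\,u_\alpha\otimes u_\beta\Big).$$

The sum on the right has kernel $\theta_\pm\mathcal K(\theta_\pm x,\theta_\pm y)$ on $[0,1]^2$. It is zero if $\theta_\pm=0$, and is otherwise unitarily equivalent to $\mathcal K$ on $L^2[0,\theta_\pm]$. Section A.1 now proves the lemma for $\tilde p\equiv1$.

### A.3 Dispensing with the Density

Write $Q_K^1$ for the form with $\tilde p\equiv1$. For a fixed polynomial $r$, Leibniz's rule gives $J_\alpha^\pm(rq)=r(\pm1)J_\alpha^\pm(q)+o(1)\|q\|_{L^2[-1,1]}$. Changing $K$ by a constant does not affect the limit in section A.2.

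If $\max\theta_\pm<\theta_*$, choose $r$ with $|r^2-\tilde p|\le\epsilon$. For $q\in\mathcal P_K$,

$$Q_K(q)=Q^1_{K+\deg r}(rq)+\big(O(\epsilon)+o(1)\big)\int q^2 .$$

For small $\epsilon$, this gives $\liminf\lambda_K>0$.

If $\max\theta_\pm>\theta_*$, choose $r$ with $|r^2\tilde p-1|\le\epsilon$. For $q\in\mathcal P_{K-\deg r}$,

$$Q_K(rq)=Q^1_{K-\deg r}(q)+\big(O(\epsilon)+o(1)\big)\int q^2 .$$

Taking $\epsilon$ small and $q$ a unit vector minimizing $Q^1_{K-\deg r}$ gives $\limsup\lambda_K<0$. ∎
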